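\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of the Uniqueness of Circular Expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Circular expectiles minimize an asymmetric, non-convex loss on the circle. For distributions with a positive density, Klar (2026) proved that they exist, are unique and increase with the level, and he determined their limits and the level at which they cross $-\pi/2$. We derive all of these statements from one trigonometric identity, which shows that the expectile curve is the inverse of an explicit increasing function. The proof needs no density, so it also covers empirical expectiles. The resulting sign rule for the identification function leads to short proofs of consistency and finite-dimensional asymptotic normality.
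\end{abstract}

\section{Introduction}

The classical measures of location for circular data are the circular mean and median; see \citet{Fi:1993} and \citet{MJ:2000}. Non-central location can be described by directional quantiles \citep{LSV:2014}. On the real line, the expectiles of \citet{NP:1987} are an alternative to quantiles which extends the mean rather than the median.

\citet{Kl:2026} introduced expectiles on the circle. His main result, Theorem~3 of that paper, gives existence, uniqueness and the shape of the expectile curve when the density is positive almost everywhere. His proof, the only one we know of, locates the zeros of the derivative $I_\alpha(\nu,F)$ of the objective function. It divides $I_\alpha$ by $\cos\nu$ on $(-\pi/2,\pi/2)$, distinguishes three cases according to the sign of a partial cosine moment, and examines several arcs in each case. Monotonicity in $\alpha$ comes from the implicit function theorem, and the limits need further arguments. A second analysis with three cases treats the empirical expectile.

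In this note we divide by $\sin\nu$ instead. For $\alpha<1/2$ and mean direction $0$, the first-order condition on $(-\pi,0)$ becomes
\[
\Ex\bigl[\,|\sin X|\,(\cot X-\cot\nu)_+\,\I_{\{X<0\}}\bigr]=\frac{\alpha}{1-2\alpha}\,\Ex[\cos X],
\]
where $u_+=\max\{u,0\}$. The left side increases with $\nu$ and does not involve $\alpha$. The right side increases with $\alpha$ and does not involve $\nu$. On $[0,\pi)$, the function $I_\alpha$ is positive by inspection. The whole theorem follows from these facts, and it holds for every non-degenerate distribution for which circular expectiles are defined.

The rest of this section fixes notation and recalls the linear argument that served as our model. Section~\ref{sec:main} contains the complete proof of the main theorem. Sections~\ref{sec:emp} and~\ref{sec:asy} apply it to recover Klar's results on the uniqueness and the asymptotics of empirical expectiles. No result of \citet{Kl:2026} is assumed.

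\subsection{Circular mean}

Let $X$ be a random angle with $\Ex e^{iX}\neq0$. Its circular mean $\mu$ is the argument of $\Ex e^{iX}$. Circular expectiles are defined when $X$ has no atom at the antipode of $\mu$. The circle is cut at that point, so the construction commutes with rotations and we may take $\mu=0$. Our standing assumptions are therefore
\begin{equation}\label{eq:standing}
-\pi<X<\pi,\qquad \Ex[\sin X]=0,\qquad C:=\Ex[\cos X]>0 .
\end{equation}
They imply $\Ex[\sin(\nu-X)]=C\sin\nu$. We write $F$ for the distribution function of $X$.

\subsection{Linear expectiles}

The $\alpha$-expectile of a non-degenerate integrable real random variable $T$ is the solution $t$ of $(1-\alpha)\Ex(t-T)_+=\alpha\Ex(T-t)_+$. For $\alpha<1/2$ this reads
\begin{equation}\label{eq:linear}
\frac{\Ex(t-T)_+}{\Ex T-t}=\frac{\alpha}{1-2\alpha},\qquad t<\Ex T .
\end{equation}
Separating level and location in this way is a standard device; see \citet{NP:1987}, \citet{Jo:1994} and \citet{BKM:2018}. In \eqref{eq:linear} the numerator increases and the denominator decreases. Their circular analogues need not be monotone, but we shall see that the ratio still is.

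\section{Circular expectiles}\label{sec:main}

\subsection{Definition and identification function}

For $\alpha\in(0,1)$, put $w_\alpha(u)=1-\alpha$ if $u\ge0$ and $w_\alpha(u)=\alpha$ if $u<0$.

\begin{definition}[\citealp{Kl:2026}]
Under \eqref{eq:standing}, the circular $\alpha$-expectile of $X$ is
\[
\mathcal E_\alpha=\argmin_{\nu\in(-\pi,\pi)}g_\alpha(\nu),\qquad
g_\alpha(\nu)=\Ex\bigl[w_\alpha(\nu-X)\,(1-\cos(\nu-X))\bigr].
\]
\end{definition}

The function $w_\alpha(u)(1-\cos u)$ has the bounded derivative $w_\alpha(u)\sin u$ at every $u$, including $u=0$. Set $I_\alpha(\nu,x)=w_\alpha(\nu-x)\sin(\nu-x)$. By dominated convergence and the addition formula,
\begin{equation}\label{eq:ident}
g_\alpha'(\nu)=I_\alpha(\nu,F):=\Ex[I_\alpha(\nu,X)]=C_\alpha(\nu)\sin\nu-S_\alpha(\nu)\cos\nu ,
\end{equation}
where
\begin{align*}
C_\alpha(\nu)&=\alpha C+(1-2\alpha)C_\nu^-, & C_\nu^-&=\Ex[\cos(X)\I_{\{X\le\nu\}}],\\
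S_\alpha(\nu)&=(1-2\alpha)S_\nu^-, & S_\nu^-&=\Ex[\sin(X)\I_{\{X\le\nu\}}].
\end{align*}
Splitting off the constant $\alpha$, or the constant $1-\alpha$, from $w_\alpha$ gives two more forms of the identification function:
\begin{align}
I_\alpha(\nu,F)&=\alpha C\sin\nu+(1-2\alpha)\,\Ex\bigl[\sin(\nu-X)\I_{\{X\le\nu\}}\bigr]\label{eq:lower}\\
&=(1-\alpha)C\sin\nu+(1-2\alpha)\,\Ex\bigl[\sin(X-\nu)\I_{\{X>\nu\}}\bigr].\label{eq:upper}
\end{align}
We denote the expectation in \eqref{eq:lower} by $D(\nu)$. It is continuous in $\nu$, because its integrand is bounded and continuous in $\nu$.

\subsection{Geometric interpretation}

For $x,\nu\in(-\pi,0)$ we have
\[
\sin(\nu-x)=|\sin\nu|\,|\sin x|\,(\cot x-\cot\nu).
\]
Since the cotangent is strictly decreasing on $(-\pi,0)$, it follows that
\begin{equation}\label{eq:H}
H(\nu):=\frac{D(\nu)}{|\sin\nu|}=\Ex\bigl[\,|\sin X|\,(\cot X-\cot\nu)_+\,\I_{\{X<0\}}\bigr],\qquad \nu\in(-\pi,0).
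\end{equation}
The ray from the origin through $e^{ix}$ meets the tangent to the circle at $-i$ in the point $-\cot x-i$. Thus $H$ is an ordinary lower partial moment on this tangent, after the lower half of the distribution has been weighted by $|\sin x|$ and projected from the center.

\subsection{Existence and uniqueness}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing} and $P(X\ne0)>0$, and let $a=\inf\{x:F(x)>0\}$. Then $-\pi\le a<0$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For each $\alpha\in(0,1/2)$ there is a point $q(\alpha)\in(a,0)$ such that
\begin{equation}\label{eq:sign}
\sgn I_\alpha(\nu,F)=\sgn\bigl(\nu-q(\alpha)\bigr)\qquad\text{for all }\nu\in(-\pi,\pi).
\end{equation}
In particular, $q(\alpha)$ is the only zero of $I_\alpha(\cdot,F)$, and $\mathcal E_\alpha=\{q(\alpha)\}$.
\item The function $q$ is continuous and strictly increasing on $(0,1/2)$.
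\item The threshold $\alpha^*=\inf\{\alpha\in[0,1/2]:C_\alpha(-\pi/2)\ge0\}$ satisfies
\[
\alpha^*=\frac{-C^-_{-\pi/2}}{C-2C^-_{-\pi/2}}\in[0,1/2),
\]
and $\alpha^*>0$ if and only if $P(X<-\pi/2)>0$. For $\alpha\in(0,1/2)$, the numbers $q(\alpha)+\pi/2$, $C_\alpha(-\pi/2)$ and $\alpha-\alpha^*$ have the same sign.
\item $\lim_{\alpha\downarrow0}q(\alpha)=a$ and $\lim_{\alpha\uparrow1/2}q(\alpha)=0$.
\end{enumerate}
\end{theorem}

If $X$ has a density that is positive a.e., then $a=-\pi$ and $\alpha^*>0$, and we obtain all of Theorem~3 of \citet{Kl:2026}.

\begin{proof}
Since $\sin X$ has the sign of $X$ and has mean zero, both $P(X<0)$ and $P(X>0)$ are positive. In particular, $a<0$ and $D(0)>0$.

Let $\nu\in[0,\pi)$. Both terms in \eqref{eq:upper} are nonnegative, because $0<X-\nu<\pi$ on $\{X>\nu\}$. The first is positive if $\nu>0$, and the second if $\nu=0$. Hence $I_\alpha(\nu,F)>0$.

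Let $\nu\in(-\pi,0)$. Then \eqref{eq:lower} reads
\begin{equation}\label{eq:factor}
I_\alpha(\nu,F)=(1-2\alpha)\,|\sin\nu|\,\Bigl(H(\nu)-\frac{\alpha C}{1-2\alpha}\Bigr).
\end{equation}
The integrand in \eqref{eq:H} is zero for $\nu\le X$ and strictly increasing in $\nu$ for $\nu\ge X$. So the continuous function $H$ vanishes for $\nu\le a$ and is strictly increasing on $(a,0)$. As $\nu\downarrow a$, it tends to $0$ by dominated convergence. As $\nu\uparrow0$, it tends to $\infty$ because $D(0)>0$. Thus $H$ is an increasing bijection from $(a,0)$ onto $(0,\infty)$, and
\[
q(\alpha):=H^{-1}\Bigl(\frac{\alpha C}{1-2\alpha}\Bigr)
\]
is an increasing bijection from $(0,1/2)$ onto $(a,0)$. This gives (b) and (d). The sign rule \eqref{eq:sign} follows from \eqref{eq:factor} and the positivity on $[0,\pi)$. Since $g'_\alpha=I_\alpha(\cdot,F)$, it implies the rest of (a).

For (c), put $c=-C^-_{-\pi/2}=\Ex[\,|\cos X|\,\I_{\{X<-\pi/2\}}]\ge0$, which is positive exactly when $P(X<-\pi/2)>0$. By \eqref{eq:ident},
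\[
-I_\alpha(-\pi/2,F)=C_\alpha(-\pi/2)=(C+2c)\Bigl(\alpha-\frac{c}{C+2c}\Bigr).
\]
Hence $\alpha^*=c/(C+2c)$, and by \eqref{eq:sign} the left side has the sign of $q(\alpha)+\pi/2$.
\end{proof}

\begin{remark}
Formula \eqref{eq:lower} appears in \citet[Proposition~5 and Section~4.1]{Kl:2026}. There it is used once uniqueness is known, to differentiate $q$ and to recover $F$ from $q$. What we add is the monotone representation \eqref{eq:H}, together with the use of \eqref{eq:upper} on the other half of the circle.
\end{remark}

\begin{remark}[Upper circular expectiles]\label{rem:upper}
We have $I_\alpha(\nu,x)=-I_{1-\alpha}(-\nu,-x)$. So \eqref{eq:sign} also holds for $\alpha\in(1/2,1)$, with $-q(\alpha)$ equal to the $(1-\alpha)$-expectile of $-X$. For $\alpha=1/2$ it holds with $q(1/2)=0$, since $I_{1/2}(\nu,F)=(C/2)\sin\nu$.
\end{remark}

\section{Empirical circular expectiles}\label{sec:emp}

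Let $\theta_1,\dots,\theta_n$ be angles with sample circular mean $\hat\mu_n$. Their empirical circular expectile is the circular expectile of their empirical distribution, with the circle cut at the antipode of $\hat\mu_n$. Theorem~\ref{thm:main} allows atoms, so it contains the uniqueness result in Theorem~8 of \citet{Kl:2026}.

\begin{corollary}\label{cor:emp}
Suppose that $\sum_j e^{i\theta_j}\ne0$, that the $\theta_j$ are not all equal, and that none of them is antipodal to $\hat\mu_n$. After a rotation taking $\hat\mu_n$ to $0$, Theorem~\ref{thm:main} and Remark~\ref{rem:upper} hold for the empirical distribution, with $a=\min_j\theta_j$. In particular, the empirical expectile is unique for every $\alpha\in(0,1)$. The hypotheses hold almost surely for an iid sample of size $n\ge2$ from a density.
\end{corollary}

\begin{proof}
The hypotheses are those of Theorem~\ref{thm:main}, so only the last sentence needs proof. Fix $j$ and let $z=\sum_{l\ne j}e^{i\theta_l}$. Given all but one of its terms, $z$ vanishes for at most one value of the remaining angle, so $z\ne0$ a.s. Given $z\neq0$, only two values of $\theta_j$ make $e^{-i\theta_j}z$ real. Hence, almost surely, the resultant $z+e^{i\theta_j}$ is not a real multiple of $e^{i\theta_j}$. This holds for every $j$ and implies all three hypotheses.
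\end{proof}

\section{Asymptotic properties of empirical circular expectiles}\label{sec:asy}

We now reprove Proposition~12 and Theorem~13 of \citet{Kl:2026}. For consistency we use the same sign argument as he does, which follows \citet[Lemma~5.10]{VV:1998} and \citet{HK:2016}. For asymptotic normality he uses a joint Z-estimator expansion and a Donsker class. The sign rule lets us use instead the inversion argument of \citet{Hu:1964} for monotone estimating equations. The correction for observations that cross the cut was identified by Klar.

Let $X_1,X_2,\dots$ be iid copies of $X$, where $X$ satisfies \eqref{eq:standing} and has a density $f$. Write $P_n$ for the average over the first $n$ observations. Almost surely, $\hat\mu_n=\arctan(P_n\sin X/P_n\cos X)$ for large $n$. Therefore
\begin{equation}\label{eq:mean}
\hat\mu_n\to0\quad\text{a.s.},\qquad \sqrt n\,\hat\mu_n=C^{-1}\sqrt n\,P_n\sin X+o_P(1).
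\end{equation}
Let $\hat q_n(\alpha)$ be the empirical expectile, represented in $J_n=(\hat\mu_n-\pi,\hat\mu_n+\pi)$. Let $I_{n,\alpha}(\nu)$ be the average of $I_\alpha(\nu,\cdot)$ over the representatives of the observations in $J_n$. By Corollary~\ref{cor:emp}, almost surely,
\begin{equation}\label{eq:empsign}
\sgn I_{n,\alpha}(\nu)=\sgn\bigl(\nu-\hat q_n(\alpha)\bigr),\qquad \nu\in J_n .
\end{equation}

To compare the two cuts, measure angles from the antipode: put $V=X+\pi$ if $X<0$, and $V=X-\pi$ otherwise. Let $G$ and $G_n$ be the distribution function and the empirical distribution function of $V$, and set $\Delta_n=G_n(\hat\mu_n)-G_n(0)$. Fix $\nu\in J_n\cap(-\pi,\pi)$. Passing from $(-\pi,\pi)$ to $J_n$ moves exactly the observations with $V$ between $0$ and $\hat\mu_n$, which form a fraction $|\Delta_n|$ of the sample. Their weight changes from $1-\alpha$ to $\alpha$ if $\hat\mu_n>0$, and from $\alpha$ to $1-\alpha$ if $\hat\mu_n<0$. For each of them, $\sin(\nu-X)=-\sin(\nu-V)$ lies within $|\hat\mu_n|$ of $-\sin\nu$. Hence
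\begin{equation}\label{eq:cut}
\bigl|I_{n,\alpha}(\nu)-P_nI_\alpha(\nu,X)-(1-2\alpha)\Delta_n\sin\nu\bigr|\le|\hat\mu_n\Delta_n| .
\end{equation}

\begin{proposition}[Consistency]
For every $\alpha\in(0,1)$, $\hat q_n(\alpha)\to q(\alpha)$ almost surely.
\end{proposition}

\begin{proof}
The Glivenko--Cantelli theorem, \eqref{eq:mean} and the continuity of $G$ give $\Delta_n\to0$ a.s. By \eqref{eq:cut} and the strong law, $I_{n,\alpha}(\nu)\to I_\alpha(\nu,F)$ a.s.\ for each $\nu\in(-\pi,\pi)$. Take $\nu=q(\alpha)\pm\varepsilon$ with $\varepsilon>0$ small. Then \eqref{eq:sign} and \eqref{eq:empsign} give $|\hat q_n(\alpha)-q(\alpha)|<\varepsilon$ for large $n$.
\end{proof}

In particular, $\hat q_n(\alpha)$ eventually equals its representative in $(-\pi,\pi)$, so the choice of representative does not affect the limit theorems.

\begin{theorem}[Finite-dimensional CLT]
Suppose that $f(x)\to f_A<\infty$ both as $x\downarrow-\pi$ and as $x\uparrow\pi$. Let $\alpha_1,\dots,\alpha_k\in(0,1)$ and $q_j=q(\alpha_j)$, and put
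\[
A_j=C_{\alpha_j}(q_j)\cos q_j+S_{\alpha_j}(q_j)\sin q_j,\qquad
W_j=I_{\alpha_j}(q_j,X)+\frac{(1-2\alpha_j)f_A\sin q_j}{C}\,\sin X .
\]
Then $A_j>0$, and
\[
\sqrt n\,\bigl(\hat q_n(\alpha_j)-q_j\bigr)_{j=1}^k\;\xrightarrow{\ \mathcal L\ }\;N_k(0,\Sigma),\qquad
\Sigma_{j\ell}=\frac{\Ex[W_jW_\ell]}{A_jA_\ell}.
\]
\end{theorem}

\begin{proof}
\emph{The slope.} The function $I_\alpha(\cdot,x)$ is $1$-Lipschitz, with derivative $w_\alpha(\nu-x)\cos(\nu-x)$ at $\nu\ne x$. As $X$ has no atoms, dominated convergence shows that $A_j$ is the derivative of $I_{\alpha_j}(\cdot,F)$ at $q_j$. Since \eqref{eq:ident} vanishes at $q_j$, we have $A_j\sin q_j=S_{\alpha_j}(q_j)$. If $\alpha_j<1/2$, then $a<q_j<0$, so $\sin q_j$ and $S_{\alpha_j}(q_j)$ are negative and $A_j>0$. Reflection gives the case $\alpha_j>1/2$, and $A_j=C/2$ if $\alpha_j=1/2$.

\emph{The cut.} For fixed $s$, the variable $U_n(s)=\sqrt n\,(G_n(s/\sqrt n)-G_n(0))$ has mean tending to $f_As$ and variance at most $|G(s/\sqrt n)-G(0)|\to0$. So $U_n(s)\to f_As$ in probability. This convergence is uniform on compact intervals: since $U_n$ is nondecreasing, the largest error exceeds the largest error on a grid of mesh $\delta$ by at most $f_A\delta$. The sequence $\sqrt n\,\hat\mu_n$ is tight by \eqref{eq:mean}, and therefore
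\begin{equation}\label{eq:Delta}
\sqrt n\,\Delta_n=U_n(\sqrt n\,\hat\mu_n)=\frac{f_A}{C}\sqrt n\,P_n\sin X+o_P(1).
\end{equation}

\emph{Inversion.} Fix $t\in\mathbb R^k$ and put $\nu_{n,j}=q_j+t_j/\sqrt n$. The variable
\[
\sqrt n\,P_n\bigl[I_{\alpha_j}(\nu_{n,j},X)-I_{\alpha_j}(q_j,X)\bigr]
\]
has mean tending to $A_jt_j$ and, by the Lipschitz bound, variance at most $t_j^2/n$. Together with \eqref{eq:cut} and \eqref{eq:Delta}, this gives
\[
\sqrt n\,I_{n,\alpha_j}(\nu_{n,j})=A_jt_j+\sqrt n\,P_nW_j+o_P(1).
\]
With probability tending to one, all $\nu_{n,j}$ lie in $J_n$. By \eqref{eq:empsign}, the left side is then nonnegative exactly when $\hat q_n(\alpha_j)\le\nu_{n,j}$. Hence
\begin{multline*}
P\bigl(\sqrt n\,(\hat q_n(\alpha_j)-q_j)\le t_j\text{ for all }j\bigr)\\
=P\bigl(-\sqrt n\,P_nW_j/A_j+o_P(1)\le t_j\text{ for all }j\bigr)+o(1).
\end{multline*}
The $W_j$ are bounded and centered. By the multivariate central limit theorem and Slutsky's lemma, the right side converges to the distribution function of $N_k(0,\Sigma)$ at each of its continuity points $t$.
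\end{proof}

\end{document}
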